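# Linear convergence of multi-consensus decentralized primal-dual methods without a rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decentralized minimization of $f(x)+h(Bx)$, where $f$ is a strongly convex average of smooth local losses with condition number $\kappa$, and $h$ is convex and given by its proximity operator. Tang, Liu and Mao proved linear convergence when $B$ has full row rank. We prove it, for a different algorithm, for every $B\ne0$ and every $h$ for which a Lagrange multiplier exists. Suppose that all but $r$ singular values of $B$, zeros included, lie in a positive interval whose endpoints have ratio $\chi$. Each digit of accuracy then costs $O(\sqrt\kappa)$ gradients per node and, on average over the nodes, $O(\sqrt\kappa\chi\log(2\chi)+r)$ proximity evaluations. This is an oracle bound: $B$ and a bound on the initial error are known, and local arithmetic is not counted. A lower bound for deterministic methods on one node shows that, with the best interval, the proximity count is optimal up to logarithms for each individual matrix whose rank is at least of the order of that count. For full row rank we also give a matrix-free version.

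**Key words.** Decentralized optimization, multi-consensus, gradient tracking, rank deficiency, oracle complexity

**MSC codes.** 65K10, 90C25, 68Q25

## 1. Introduction

In sensor networks and distributed learning, agents often fit one structured model while exchanging messages only with their neighbors. A standard formulation is

$$\min_{x\in\mathbb R^p} f(x)+h(Bx),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1.1}$$

Node $i$ holds the $L$-smooth loss $f_i$, and $f$ is $\mu$-strongly convex. All nodes share a nonzero matrix $B\in\mathbb R^{q\times p}$ and a proper closed convex function $h$. Group, fused and network Lasso penalties have this form. Put $\kappa=L/\mu$, and let $\gamma$ be the spectral gap of the network. By the singular values of $B$ we mean the square roots $\sigma_1\ge\dots\ge\sigma_q\ge0$ of the eigenvalues of $BB^\top$.

Tang, Liu and Mao [17] combined the primal-dual fixed point method [5] with multi-consensus and gradient tracking. Their main result, Theorem 3.4, assumes $\sigma_q>0$. It gives $O(\max\{\kappa,\sigma_1^2/\sigma_q^2\}\log(1/\varepsilon))$ iterations, each with one gradient, one proximity evaluation and $\tilde O(\gamma^{-1/2})$ communication rounds. For $\sigma_q=0$ they prove convergence without a rate.

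Accelerated decentralized methods [20, 4] reduce $\kappa$ to $\sqrt\kappa$, but their composite versions need the proximity operator of the whole regularizer $h\circ B$. For centralized methods that split $h$ from $B$, the complexity under full row rank is $\tilde O(\sqrt\kappa(\sigma_1/\sigma_q)\log(1/\varepsilon))$ [21]. The accelerated linear rates in [6] require full row rank, a smooth $h$, or linear equality constraints.

Other linear rates rely on polyhedral structure [13] or local regularity [7], and dimension-free linear rates are impossible with several general nonsmooth terms [1]. A few badly conditioned variables can be handled by an outer cutting-plane loop [10, 18]. That approach multiplies their number by the cost of an inner solve, and it produces a second factor $\log(1/\varepsilon)$.

We show that exceptional singular values have only an additive cost. For $0<\sigma_-\le\sigma_+$, put

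$$\chi=\frac{\sigma_+}{\sigma_-},\qquad r=\#\{i\le q:\sigma_i\notin[\sigma_-,\sigma_+]\},\qquad \Gamma=\min_{\sigma_-,\sigma_+}\big(\sqrt\kappa\,\chi+r\big).$$

Our contributions are as follows.

- **No rank condition.** If a multiplier exists, (1.1) is solved at a global linear rate with $O(\Gamma\log(2\Gamma))$ proximity evaluations per digit, averaged over the nodes. The rate does not depend on $h$. The method needs $B$ and a bound on the initial error, and it computes integrals whose cost we do not count (Theorem 3.4(a)).
- **A lower bound for each matrix.** If $m=\lfloor\min\{\Gamma,\operatorname{rank}B\}/3\rfloor\ge100$, every deterministic method needs $\Omega(m/\log m)$ proximity evaluations per digit in total (Theorem 3.8).
- **A matrix-free version.** Under full row rank, a simpler local solver improves the gradient, proximity and communication bounds of [17] using only the operations used there (Theorem 3.4(b)). This part combines known techniques.

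Our outer loop uses the acceleration of [2], the tracking scheme of [20, 17] and the sliding idea of [12]. The main local solver draws on the center-of-gravity method [15], its use with log-concave priors [9], exponential weights [11] and the separating hyperplanes of projective splitting [8]. Its new feature is a rule that charges the cuts of all outer iterations to one relative entropy. The lower bound nests chains of the type used in [19], in the manner of the resisting oracles of [15].

**Notation.** A matrix $X$ has one row $x_i$ per node and mean row $\bar x$. We write $|X|^2=\frac1n\sum_i\|x_i\|^2$, and $X-x$ subtracts $x$ from every row. The matrix $\nabla F(X)$ has rows $\nabla f_i(x_i)$. Relative entropy is denoted by $\mathrm{KL}$.

## 2. The Algorithm

Set

$$\beta=\sqrt{L\mu},\qquad\theta=\frac1{2\sqrt\kappa},\qquad N=\lceil200\sqrt\kappa\rceil,\qquad\omega=\frac1{112\sqrt\kappa N^2}.$$

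Chebyshev gossip [16] applies, in $K=O(\gamma^{-1/2}\log(2\kappa))$ rounds, a symmetric matrix $M$ with $M\mathbf 1=\mathbf 1$ and $\|M-\mathbf 1\mathbf 1^\top/n\|\le\omega$. The nodes store a pair $(P,G)$. The operation $\mathrm{Track}(Y)$ replaces it by

$$P^+=MY,\qquad G^+=M\big(G+\nabla F(P^+)-\nabla F(P)\big).$$

Each node also runs a local solver with two operations, Reset and Respond. Neither uses gradients or communication.

**Algorithm 2.1.** Choose primal points $X^0$ and dual points $V^0$. Set $G^0=\nabla F(X^0)$ and $(P,G)=(X^0,G^0)$. In epoch $k=0,1,\dots$:

1. Node $i$ calls $\mathrm{Reset}(x_i^k,g_i^k)$. Set $X_0=Z_0=X^k$.
2. For $t=1,\dots,N$, set $Y_t=(1-\theta)X_{t-1}+\theta Z_{t-1}$, call $\mathrm{Track}(Y_t)$, and compute
$$c_{i,t}=\beta z_{i,t-1}-g_i,\qquad z_{i,t}=\mathrm{Respond}(c_{i,t}),\qquad X_t=(1-\theta)X_{t-1}+\theta Z_t.$$
3. Call $\mathrm{Track}\big(\frac1N\sum_{t=0}^{N-1}X_t\big)$ and set $(X^{k+1},G^{k+1})=(P,G)$.

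The first local solver works for any $B$. It maintains a log-concave probability density $\pi$ on pairs $\xi=(x,v)\in\mathbb R^p\times\mathbb R^q$. Given $\sigma_-$, $\sigma_+$ and $R>0$, put

$$\ell=2+\frac\chi2\log(24\chi),\quad\Lambda=N\ell+2r,\quad s_k=\frac{2^{-k}R}{\sqrt\Lambda},\quad\eta_k=\frac1{8\beta s_k^2},\quad\rho=\frac\beta{\sigma_-\sigma_+}.$$

Write $x$ and $v$ in the right and left singular bases of $B$. Let $\Sigma_k$ be the diagonal covariance with standard deviations

$$s_k\min\{1,\sigma_+/\sigma_i\}\ \text{ for coordinate } i\text{ of }x,\qquad\frac{\beta s_k}{\max\{\sigma_i,\sigma_-\}}\ \text{ for coordinate } i\text{ of }v. \tag{2.1}$$

On $\ker B$ the first expression means $s_k$. Let $\mathcal O$ consist of the coordinates of $x$ with $\sigma_i>\sigma_+$ and those of $v$ with $\sigma_i<\sigma_-$. There are $r$ of them.

**Algorithm 2.2 (cutting solver).**

$\mathrm{Reset}(x',g)$ in epoch $k$. Let $\tilde\pi_k$ be the $\mathcal O$-marginal of the current $\pi$. For $k=0$, use instead the marginal of the Gaussian with covariance $\Sigma_0$ centered at the node's initial pair. Set

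$$\pi(\xi)\propto\tilde\pi_k(\xi_{\mathcal O})\exp\Big(-\frac{\|x-x'\|^2+\|B^\top v+g\|^2/\beta^2}{2s_k^2}\Big).$$

$\mathrm{Respond}(c)$. Let $\hat\xi=(\hat x,\hat v)$ be the mean of $\pi$, and put

$$z=\tfrac12\big(\hat x+(c-B^\top\hat v)/\beta\big),\qquad w=c-\beta z,\qquad\Phi\equiv+\infty.$$

For stages $j=1,2,\dots$, with $t_j=j/12$:

1. If $\pi\{\Phi>t_j\}>e^{-j/3}$, let $\xi_j=(x_j,v_j)$ be the mean of $\pi$ conditioned on $\{\Phi>t_j\}$. Compute
$$u_j'=\operatorname{prox}_{h/\rho}(Bx_j+v_j/\rho),\qquad v_j'=v_j+\rho(Bx_j-u_j'),\qquad a_j=(w-B^\top v_j',\ Bz-u_j').$$
Replace $\Phi$ by $\min\{\Phi,\Phi_j\}$, where $\Phi_j(\xi)=t_j+\eta_k\langle a_j,\xi-\xi_j\rangle$.
2. Stop if $\pi\{\Phi>t_j+1\}\le e^{-2}\pi\{\Phi>t_j\}$.

Finally, replace $\pi$ by $\pi e^\Phi/\mathbb E_\pi e^\Phi$ and return $z$.

The second solver requires $\sigma_q>0$ and uses $[\sigma_-,\sigma_+]=[\sigma_q,\sigma_1]$.

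**Algorithm 2.3 (matrix-free solver).** Put $\tau=1/(\beta\lceil\chi\rceil)$ and $\lambda=1/(\tau\sigma_1^2)$.

$\mathrm{Reset}(x',g)$ in epoch $k$. Obtain $v^{k+1}$ from $v^k$ by $\lceil2\chi\rceil$ Chebyshev iterations for $BB^\top v=-Bg$. Set the working pair to $(x,v)=(x',v^{k+1})$.

$\mathrm{Respond}(c)$. Update the working pair $\lceil\chi\rceil$ times by

$$\tilde x=\frac{x+\tau(c-B^\top v)}{1+\tau\beta},\qquad v^+=\operatorname{prox}_{\lambda h^*}(v+\lambda B\tilde x),\qquad x^+=\frac{x+\tau(c-B^\top v^+)}{1+\tau\beta},$$

and return the average of the points $x^+$.

We now evaluate $\Gamma$ for the matrices considered in [17]. These estimates apply to any $h$ composed with them.

### 2.1. Group Lasso

Let $B$ list the coordinates of groups that cover $\{1,\dots,p\}$. Then $B^\top B$ is diagonal and records how many groups contain each coordinate. The interval $[1,1]$ gives $\Gamma\le\sqrt\kappa+2(q-p)$. A single shared coordinate violates the rank hypothesis of [17], whereas each additional membership adds only two to our bound on $\Gamma$.

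### 2.2. Fused Lasso

The one-dimensional difference matrix has singular values $2\sin(j\pi/(2p))\ge2j/p$ for $1\le j<p$. The interval $[2j/p,2]$ gives $\Gamma\le\sqrt\kappa\,p/j+j$. Hence

$$\Gamma=O(\sqrt\kappa+\kappa^{1/4}\sqrt p).$$

The corresponding factor is $\kappa+p^2$ in [17] and $\sqrt\kappa\,p$ in [21]. For the rank-deficient two-dimensional difference matrix we obtain a linear rate with $\Gamma\le\sqrt\kappa+2p$.

### 2.3. Network Lasso

Let $B=H\otimes I_d$, where $H$ is the weighted incidence matrix of a connected graph with $b$ independent cycles. Let $\chi_H$ be the ratio of the extreme nonzero singular values of $H$. Then $\Gamma\le\sqrt\kappa\chi_H+bd$. The linear rate in [17] covers only trees, where $b=0$.

## 3. Convergence Analysis

**Assumption 3.1.** The network is undirected and connected. Its gossip matrix $W$ is symmetric, doubly stochastic and positive semidefinite, with $\gamma=1-\lambda_2(W)>0$.

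**Assumption 3.2.** Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex with $\mu>0$.

The individual losses need not be convex.

**Assumption 3.3.** There is a pair $\xi^*=(x^*,v^*)$ with $v^*\in\partial h(Bx^*)$ and $\nabla f(x^*)+B^\top v^*=0$.

By the subdifferential chain rule, this is automatic if $h$ is finite-valued or $B$ has full row rank. The point $x^*$ is the unique solution of (1.1), and we fix any multiplier $v^*$. Define

$$\varphi(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle,$$

$$E_k=\frac{2\varphi(\bar x^k)}\mu+\frac{\big(|G^k-\bar g^k|+L|X^k-\bar x^k|\big)^2}{\beta^2},$$

$$R_0^2=E_0+\frac{|(X^0-x^*)B^\top|^2}{\sigma_+^2}+\frac{\sigma_-^2|V^0-v^*|^2}{\beta^2}.$$

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold.*

*(a) Let $B\neq0$, $0<\sigma_-\le\sigma_+$ and $R\ge R_0$, with $R>0$. Algorithm 2.1 with the cutting solver satisfies, for every $k$,*

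$$|X^k-x^*|^2\le2^{-k}R^2,\qquad|G^k-\nabla f(x^*)|^2\le2^{1-k}\beta^2R^2. \tag{3.1}$$

*Its first $k$ epochs use at most $12(k+2)\Lambda$ proximity evaluations per node, on average over the nodes.*

*(b) Let $B$ have full row rank, and take $[\sigma_-,\sigma_+]=[\sigma_q,\sigma_1]$. With the matrix-free solver, (3.1) holds for $R=R_0$, which need not be known. Moreover, $|V^k-v^*|^2\le48\cdot4^{-k}\beta^2R_0^2/\sigma_q^2$. Each node uses $O(\sqrt\kappa\chi)$ proximity evaluations and products with $B$ and $B^\top$ per epoch.*

*In both cases, for $\varepsilon\le R^2/2$, the numbers of local gradients and communication rounds needed for $|X^k-x^*|^2\le\varepsilon$ are*

$$T=O\Big(\sqrt\kappa\log\frac{R^2}\varepsilon\Big),\qquad Q=O\Big(\sqrt{\frac\kappa\gamma}\,\log(2\kappa)\log\frac{R^2}\varepsilon\Big).$$

*The proximity count is $O\big((\sqrt\kappa\chi\log(2\chi)+r)\log(R^2/\varepsilon)\big)$ in (a), and $O\big(\sqrt\kappa\chi\log(R^2/\varepsilon)\big)$ in (b).*

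**Remark 3.5.** Since $\sqrt\kappa\chi\le\max\{\kappa,\chi^2\}$, part (b) improves the complexities in [17, Theorem 3.4] in its own setting. Part (a) removes the rank hypothesis. By Section 2.2, it can also reduce the proximity count by a polynomial factor when that hypothesis holds.

**Remark 3.6.** Like the center-of-gravity method, the cutting solver uses exact means and probabilities of log-concave distributions. Part (a) makes no claim about running time or the number of products with $B$.

**Remark 3.7.** The number $K$ of consensus rounds is independent of $B$, $h$ and the iteration. Dual variables are never communicated.

The next theorem shows that $\Gamma$ is intrinsic to the problem.

**Theorem 3.8.** *Fix $B$, $L$ and $\mu$, and suppose that $m=\lfloor\min\{\Gamma,\operatorname{rank}B\}/3\rfloor\ge100$. There is an $L$-smooth, $\mu$-strongly convex quadratic $f$ with the following property. Consider any deterministic method that knows $f$ and $B$ and accesses $h$ through at most $S$ evaluations $\operatorname{prox}_{th}(y)$, with $t>0$ and $y$ chosen adaptively. For some convex $(2m\mu/\sigma_m^2)$-Lipschitz function $h$, its output satisfies*

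$$\|x^{\rm out}-x^*\|\ge\sigma_1^{-1}m^{-6-200S/m}.$$

The Lipschitz bound keeps $R_0$ bounded independently of $S$. Thus, if also $\Gamma=O(\operatorname{rank}B)$, the optimal number of proximity evaluations per digit on one node lies between $\Omega(\Gamma/\log\Gamma)$ and $O(\Gamma\log\Gamma)$. This condition on $\Gamma$ holds, for example, when $q+\sqrt\kappa=O(\operatorname{rank}B)$.

## 4. Conclusion

In the proximity-oracle model, the best linear rate for the strongly convex problem (1.1) is governed by the bulk of the spectrum of $B$. Each singular value outside the bulk, even a zero one, costs $O(1)$ additional evaluations per digit. Whether the same count can be attained with inexpensive local arithmetic remains open.

## Appendix A. The outer iteration

Auxiliary notation is local to each appendix. Define the loss of a response $z$ to an input $c$ by

$$\alpha(c,z)=\langle\beta z-c+B^\top v^*,\ z-x^*\rangle.$$

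Let $A_k=\frac1n\sum_i\sum_{t=1}^N\alpha(c_{i,t},z_{i,t})$ be the average total loss in epoch $k$.

**Lemma A.1.** *For arbitrary responses,*

$$|X^k-x^*|^2\le E_k,\qquad|G^k-\nabla f(x^*)|^2\le2\beta^2E_k, \tag{A.1}$$

$$100E_{k+1}\le2E_k+A_k/\beta. \tag{A.2}$$

*Proof.* Track preserves the identity $\bar g=\frac1n\sum_i\nabla f_i(p_i)$. Therefore

$$|G-\nabla f(\bar p)|\le e:=|G-\bar g|+L|P-\bar p|.$$

Together with $\frac\mu2\|x-x^*\|^2\le\varphi(x)$ and $\|\nabla\varphi\|^2\le2L\varphi$, this gives (A.1).

Put $D=\sum_{t=1}^N|Z_t-Z_{t-1}|^2$ and $\varrho=\sqrt{E_k}+\sqrt{ND}$. Every $Z_t$ is within $\varrho$ of $x^*$ in the norm $|\cdot|$. By convexity and $\|M\|=1$, so are all $X_t$, $Y_t$ and $P$ in this epoch. Each call of Track thus gives $e^+\le\omega(e+3L\varrho)$. Initially $e\le\beta\sqrt{E_k}\le L\varrho$, so after every call

$$e\le7\omega L\varrho. \tag{A.3}$$

We have $\bar x_t-\bar y_t=\theta(\bar z_t-\bar z_{t-1})$ and $L\theta=\beta/2$. Smoothness at $\bar y_t$, followed by convexity at $\bar x_{t-1}$ and $x^*$, yields

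$$\varphi(\bar x_t)\le(1-\theta)\varphi(\bar x_{t-1})+\theta\Big[\langle\nabla\varphi(\bar y_t),\bar z_t-x^*\rangle+\frac\beta4|Z_t-Z_{t-1}|^2\Big].$$

By the definition of $c_{i,t}$,

$$\alpha(c_{i,t},z_{i,t})=\frac\beta2\big(\|z_{i,t}-x^*\|^2-\|z_{i,t-1}-x^*\|^2+\|z_{i,t}-z_{i,t-1}\|^2\big)+\langle g_i-\nabla f(x^*),z_{i,t}-x^*\rangle.$$

Average this identity over $i$. By (A.3), replacing $g_i$ by $\nabla f(\bar y_t)$ changes the average by at most $7\omega L\varrho^2$. Substituting, summing over $t$ and applying Jensen's inequality, we obtain

$$N\varphi(\bar x^{k+1})+\frac\beta4D\le\frac{\varphi(\bar x^k)}\theta+\frac\beta2E_k+A_k+7\omega LN\varrho^2.$$

The first term on the right is at most $\beta E_k$. Since $\varrho^2\le2(E_k+ND)$, the last is at most $\frac\beta8(E_k+D)$. By (A.3), the final value of $e$ satisfies $\frac{\mu N}2e^2/\beta^2\le\frac\beta8(E_k+D)$. Adding this inequality gives $\frac{\mu N}2E_{k+1}\le2\beta E_k+A_k$. Since $\mu N/2\ge100\beta$, (A.2) follows. ∎

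## Appendix B. The cutting solver

We use three standard facts.

- **Prékopa's theorem** (see [3]). Marginals of log-concave functions are log-concave. In particular, $t\mapsto\pi\{\Phi>t\}$ is log-concave when $\pi$ is log-concave and $\Phi$ is concave.
- **Grünbaum's inequality** (see [14]). Under a log-concave density, a closed halfspace containing the mean has probability at least $1/e$.
- **The Brascamp–Lieb inequality** [3]. If a probability density times $e^{\|y\|^2/(2s^2)}$ is log-concave, its covariance is at most $s^2I$.

Fix a node and an epoch, and write $s=s_k$ and $\eta=\eta_k$. Let $\nu=\nu_k$ be the Gaussian with mean $\xi^*$ and covariance $\Sigma_k$. It appears only in the analysis.

Put $\mathcal L\xi=(x,B^\top v/\beta)$. By construction and Prékopa's theorem, $\pi$ is positive and $\pi(\xi)e^{\|\mathcal L\xi\|^2/(2s^2)}$ is log-concave.

**Lemma B.1.** *In a call of Respond, whether or not it terminates, the cuts satisfy*

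$$\mathbb E_\nu\inf_j\Phi_j\ge\eta\,\alpha(c,z)-\frac\chi2\log(24\chi).$$

*Proof.* We first bound $D_j=\|\mathcal L(\xi_j-\hat\xi)\|$. On the range of $\mathcal L$, the law of $\mathcal L\xi$ and all its exponential tilts satisfy the Brascamp–Lieb hypothesis. Integrating the covariance bound twice gives

$$\mathbb E_\pi e^{\langle y,\mathcal L(\xi-\hat\xi)\rangle}\le e^{s^2\|y\|^2/2}.$$

The point $\xi_j$ is a conditional mean on a set of probability greater than $e^{-j/3}$. By Jensen's inequality, $\langle y,\mathcal L(\xi_j-\hat\xi)\rangle\le s^2\|y\|^2/2+j/3$ for every $y$. Hence

$$D_j^2\le2s^2j/3. \tag{B.1}$$

Next we evaluate the cut at $\xi^*$. The bilinear terms cancel in

$$C_j(x,v)=-\langle w-B^\top v,z-x\rangle+\langle u_j'-Bx,v_j'-v\rangle,$$

so $C_j$ is affine, and its gradient is $a_j$. Since $v_j'\in\partial h(u_j')$, monotonicity gives $C_j(\xi^*)\ge\alpha(c,z)$.

The choice of $z$ gives $(w-B^\top\hat v)/\beta=z-\hat x$. Put $e_j=Bx_j-u_j'$. The inequality $-\langle a,b\rangle\le\|a-b\|^2/4$ then shows that

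$$C_j(\xi_j)\le\frac\beta2D_j^2-\rho\|e_j\|^2.$$

With (B.1), we obtain

$$\Phi_j(\xi^*)\ge\eta\,\alpha(c,z)+b_j,\qquad b_j:=\frac j{24}+\eta\rho\|e_j\|^2. \tag{B.2}$$

Finally, let $\delta=(\delta_x,\delta_v)\sim\mathcal N(0,\Sigma_k)$. The cuts do not depend on $\delta$. By (2.1), the covariances of $\delta_x$, $B\delta_x$, $\delta_v$ and $B^\top\delta_v$ have norms at most $s^2$, $s^2\sigma_+^2$, $\beta^2s^2/\sigma_-^2$ and $\beta^2s^2$, respectively.

Write $a_j=\hat a+a_j'$, where $\hat a=(w-B^\top\hat v,\ B(z-\hat x))$ is common to all cuts and

$$a_j'=\big(-B^\top(v_j-\hat v)-\rho B^\top e_j,\ -B(x_j-\hat x)+e_j\big).$$

The centered Gaussian variable $\zeta_j=\eta\langle a_j',\delta\rangle$ satisfies

$$\operatorname{Var}\zeta_j\le\eta^2\Big(2\beta^2s^2D_j^2+\frac{4\beta^2s^2}{\sigma_-^2}\|e_j\|^2\Big)\le\frac j{48}+\frac\chi2\eta\rho\|e_j\|^2\le\frac\chi2b_j.$$

Consequently,

$$\mathbb E\sup_j(-\zeta_j-b_j)\le\frac\chi2\log\sum_j\mathbb Ee^{-2(\zeta_j+b_j)/\chi}\le\frac\chi2\log\sum_{j\ge1}e^{-j/(24\chi)}\le\frac\chi2\log(24\chi).$$

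Combine this with (B.2) and $\mathbb E\langle\hat a,\delta\rangle=0$. ∎

**Lemma B.2.** *Respond stops at a finite stage $J$, and $\log\mathbb E_\pi e^\Phi\le2-J/12$.*

*Proof.* Let $F_j(t)=\pi\{\Phi>t\}$ after stage $j$, with $F_0=1$ and $t_0=0$. By induction,

$$F_j(t_j)\le e^{-j/3}.$$

Indeed, if no cut is made, this is the test in step 1. Otherwise the mass of $\{\Phi>t_j\}$ is at most $e^{-(j-1)/3}$ before the cut. By Grünbaum's inequality, the cut retains at most the fraction $1-1/e<e^{-1/3}$ of it.

If the stopping test fails at stage $j$, log-concavity gives

$$F_j(t)\le F_j(t_j)e^{2(t_j-t)}\le e^{-j/6-2t}\qquad(t\le t_j). \tag{B.3}$$

If it failed forever, then $\inf_j\Phi_j=-\infty$ almost everywhere. This contradicts Lemma B.1, so $J$ is finite.

We claim that $F_J(t)\le e^{2-J/6-2t}$ for all $t$.

- For $t\ge t_J+1$, use the stopping test and log-concavity.
- On $[t_J,t_J+1]$, use $F_J\le e^{-J/3}$.
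- On $[t_{J-1},t_J]$, use $F_J\le e^{-(J-1)/3}$.
- For $t\le t_{J-1}$, use $F_J\le F_{J-1}$ and (B.3), which also holds for $j=0$.

Therefore

$$\mathbb E_\pi e^\Phi=\int_{\mathbb R}e^tF_J(t)\,dt\le\int_{\mathbb R}e^t\min\{1,e^{2-J/6-2t}\}\,dt=2e^{1-J/12}.\qquad∎$$

**Lemma B.3.** *Let $H_k=\mathrm{KL}(\nu_k^{\mathcal O}\,\|\,\tilde\pi_k)$, where the superscript denotes the marginal. Suppose that node $i$ makes $S_k$ proximity evaluations in epoch $k$. Then*

$$\eta_k\sum_{t=1}^N\alpha(c_{i,t},z_{i,t})+\frac{S_k}{12}\le\frac{d^2}{2s_k^2}+H_k-H_{k+1}+\Lambda,$$

*where $d^2=\|x_i^k-x^*\|^2+\|g_i^k-\nabla f(x^*)\|^2/\beta^2$.*

*Proof.* The quadratic in Reset is separable in the singular bases. Outside $\mathcal O$, the reset density is therefore Gaussian with the same covariance as $\nu_k$. On $\mathcal O$, it is $\tilde\pi_k$ times a factor at most one, divided by a normalizer at most one. By (2.1), the variance of each coordinate in $\mathcal O$ adds at most $1/2$ to the $\nu_k$-expectation of the quadratic. Thus, after Reset,

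$$\mathrm{KL}(\nu_k\|\pi)\le H_k+\frac{d^2}{2s_k^2}+\frac r2.$$

A call of Respond changes this entropy by $\log\mathbb E_\pi e^\Phi-\mathbb E_{\nu_k}\Phi$. By Lemmas B.1 and B.2, the change is at most $\ell-J/12-\eta_k\alpha(c,z)$. The call makes at most $J$ evaluations.

Let $\pi_{\rm end}$ be the density at the end of the epoch. Passing from $\nu_k^{\mathcal O}$ to $\nu_{k+1}^{\mathcal O}$ halves all deviations from the mean. This lowers the differential entropy by $r\log2$. By Jensen's inequality, it does not increase the expectation of the convex function $-\log\tilde\pi_{k+1}$. Since marginalization does not increase relative entropy,

$$H_{k+1}\le\mathrm{KL}(\nu_k^{\mathcal O}\|\tilde\pi_{k+1})+r\log2\le\mathrm{KL}(\nu_k\|\pi_{\rm end})+r\log2.$$

Add these estimates and use $N\ell+r/2+r\log2\le\Lambda$. They also show inductively that every $H_k$ is finite. ∎

## Appendix C. Proof of Theorem 3.4

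**Part (a).** Put $D_k=E_k/s_k^2$, and let bars denote averages over the nodes. By (A.1), the average of $d^2$ is at most $3E_k$. By (A.2), $\eta_kA_k\ge(25D_{k+1}-2D_k)/8$. Averaging Lemma B.3 gives

$$3D_{k+1}+\bar S_k/12\le2D_k+\bar H_k-\bar H_{k+1}+\Lambda.$$

The two Gaussians defining $H_0$ have equal covariance, so (2.1) gives $\bar H_0\le(R_0^2-E_0)/(2s_0^2)$. Hence $2D_0+\bar H_0\le2\Lambda$. Summing over the epochs and using $\bar H_k\ge0$,

$$3D_k+\frac1{12}\sum_{j<k}\bar S_j\le(k+2)\Lambda.$$

This proves the evaluation count. It also gives $E_k\le\frac{k+2}3\,4^{-k}R^2\le2^{-k}R^2$, and (A.1) yields (3.1).

**Part (b).** The matrix $C=\lambda^{-1}I-\frac\tau{1+\tau\beta}BB^\top$ satisfies $0\preceq C\preceq\lambda^{-1}I$. One inner step gives

$$Bx^+-C(v^+-v)\in\partial h^*(v^+),\qquad B^\top v^+=c-\beta x^++(x-x^+)/\tau.$$

Monotonicity against $Bx^*\in\partial h^*(v^*)$ yields

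$$\alpha(c,x^+)\le\tfrac1\tau\langle x-x^+,x^+-x^*\rangle+\langle C(v-v^+),v^+-v^*\rangle\le\Psi(x,v)-\Psi(x^+,v^+),$$

where $\Psi(x,v)=\frac1{2\tau}\|x-x^*\|^2+\frac12\|v-v^*\|_C^2$.

Put $d_k=\sigma_q|V^k-v^*|/\beta$. Since $\alpha(c,\cdot)$ is convex, telescoping over the epoch gives $A_k\le\frac\beta2(E_k+d_{k+1}^2)$.

The solution of $BB^\top v=-Bg$ is within $\|g-\nabla f(x^*)\|/\sigma_q$ of $v^*$. The Chebyshev iterations multiply the distance to that solution by at most $2\big(\frac{\chi-1}{\chi+1}\big)^{2\chi}<\frac18$. By (A.1),

$$d_{k+1}\le\tfrac18d_k+\tfrac98\sqrt{2E_k},\qquad\text{so}\qquad d_{k+1}^2\le\tfrac1{32}d_k^2+6E_k.$$

Combining these bounds with (A.2), we get

$$E_{k+1}+\tfrac1{48}d_{k+1}^2\le\tfrac14\big(E_k+\tfrac1{48}d_k^2\big).$$

The initial value is at most $R_0^2$, which proves the error bounds.

In both parts an epoch uses $N+1$ local gradients and $2K(N+1)$ rounds. Taking $k=\lceil\log_2(R^2/\varepsilon)\rceil$ completes the proof. ∎

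## Appendix D. Proof of Theorem 3.8

**Step 1: the quadratic.** We have $\sigma_m>0$ and $\sqrt\kappa\,\sigma_m\ge m\sigma_{q-m+1}$. Indeed, if the second inequality failed, the interval $[\sigma_{q-m+1},\sigma_m]$ would give $\Gamma<3m$.

Let $U_+$ and $U_-$ be spanned by the first $m$ and last $m$ left singular vectors, and let $\Pi_-$ project onto $U_-$. Let $f$ be the quadratic form with curvature $\mu$ on the first $m$ right singular vectors and $L$ on their orthogonal complement. Put

$$\mathcal Q(u)=\frac{\sigma_m^2}\mu\min\{f(x):Bx=u\}.$$

This is a positive definite quadratic form on the range of $B$, and it is $+\infty$ elsewhere. It satisfies

$$\mathcal Q(u)\le\tfrac12\|u\|^2\quad(u\in U_+),\qquad\mathcal Q(u)\ge\tfrac{m^2}2\|\Pi_-u\|^2\quad(u\in\mathbb R^q).$$

We will construct a $2m$-Lipschitz convex function $\tilde h$ and take $h=\mu\tilde h/\sigma_m^2$. The two proximity oracles are equivalent, and $Bx^*$ minimizes $\mathcal Q+\tilde h$.

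**Step 2: one chain.** Put $d=\lfloor m/20\rfloor$. A chain consists of orthonormal vectors $a_1,\dots,a_d\in U_+$ and $b_1,\dots,b_d\in U_-$. It defines mutually orthogonal vectors

$$e_0=a_1+b_1,\qquad e_j=a_j-b_j+a_{j+1}+b_{j+1}\quad(1\le j<d),\qquad e_d=a_d-b_d.$$

For $i\le d$, set

$$\mathcal S^i=\Big\{\sum_{j=0}^i\tau_je_j:\tau_0=\frac1{2\sqrt d}\Big\},\qquad g^i(u)=m\operatorname{dist}(u,\mathcal S^i)+\sqrt{1+\|u\|^2}-1,$$

and write $g=g^d$. Each $g^i$ is convex and $(m+1)$-Lipschitz, with $0\le g^i(u)\le2m(1+\|u\|)$.

Let $u^\circ$ minimize $\mathcal Q+g$. Taking all $\tau_j$ equal gives a unit vector in $\mathcal S^d\cap U_+$, so the minimum is below one. Hence

$$\|u^\circ\|<2,\qquad\operatorname{dist}(u^\circ,\mathcal S^d)\le1/m,\qquad\|\Pi_-u^\circ\|\le\sqrt2/m.$$

The point of $\mathcal S^d$ nearest to $u^\circ$ has $U_-$-component $\sum_j(\tau_{j-1}-\tau_j)b_j$, of norm at most $2.5/m$. Thus $\tau_d\ge\tau_0-2.5\sqrt d/m\ge3/(8\sqrt d)$, and

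$$\operatorname{dist}(u^\circ,e_d^\perp)\ge\sqrt2\,\tau_d-1/m>1/m. \tag{D.1}$$

Let $T$ be any affine minorant of $g$ that is exact at $u^\circ$, and put $D=\|u-u^\circ\|$. The Hessian of $\sqrt{1+\|u\|^2}$ is at least $I/32$ on $\|u\|\le3$. This fact, convexity and the Lipschitz bound give

$$(g-T)(u)\le4mD,\qquad(g-T)(u)\ge\frac D{64m}\quad\text{if }D\ge\frac1m. \tag{D.2}$$

**Step 3: nesting.** Take chains with functions $g_0,g_1,\dots$, and put $\delta_l=m^{-5l}$. Start with $u_0=0$, $T_0=0$ and $\psi_0=g_0$.

Let $u_{l+1}$ minimize $\mathcal Q+\psi_l$. Let $T_{l+1}$ be an affine minorant of $\psi_l$, exact at $u_{l+1}$, with slope in $-\partial\mathcal Q(u_{l+1})$. Define

$$\psi_{l+1}(u)=T_{l+1}(u)+m^{-3}\delta_l^2+\delta_{l+1}^2\,g_{l+1}\big((u-u_{l+1})/\delta_{l+1}\big).$$

Since $\mathcal Q+T_l$ equals $\mathcal Q(\cdot-u_l)$ up to a constant, we have $u_{l+1}=u_l+\delta_lu_l^\circ$.

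Let $\mathcal K_0=\mathbb R^q$, and let $\mathcal K_{l+1}$ be the open ball of radius $\delta_l/m$ about $u_{l+1}$. Every point of $\mathcal K_{l+2}$ is within $3\delta_{l+1}$ of $u_{l+1}$, so the balls are nested. With $D=\|u-u_{l+1}\|/\delta_l$, (D.2) gives

$$\frac{(\psi_{l+1}-\psi_l)(u)}{\delta_l^2}\le m^{-3}+2m^{-9}+2m^{-4}D-\frac D{64m}<0\qquad(u\notin\mathcal K_{l+1}),$$

$$\frac{(\psi_{l+1}-\psi_l)(u)}{\delta_l^2}\ge m^{-3}-4mD>0\qquad(u\in\mathcal K_{l+2}).$$

The first estimate also holds for the truncated function $\psi_{l+1}^i$, in which $g_{l+1}^i$ replaces $g_{l+1}$.

Put $h_l=\max_{j\le l}\psi_j$. These estimates show that $h_l=\psi_l$ on $\mathcal K_{l+1}$. They also show that adding finitely many later levels leaves $h_l$ unchanged near any point outside $\mathcal K_{l+1}$. The Lipschitz constant of $h_l$ is at most $(m+1)\sum_j\delta_j\le2m$.

**Step 4: answering queries.** Level $l$ answers $d-1$ queries. Choose $a_1,b_1$ at its start, and choose $a_{i+1},b_{i+1}$ after receiving its $i$th query. Each new vector is taken orthogonal to:

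- the vectors already chosen at levels $l-1$ and $l$;
- $u_{l-1}$, $u_l$ and the slopes of $T_{l-1}$ and $T_l$;
- the query points received so far at level $l$.

These are at most $3d+4<m$ conditions in each of $U_+$ and $U_-$, so the choice is possible. For $l=0$, omit all objects with index $-1$.

Answer the $i$th query with the proximal point $o$ of $\max\{h_{l-1},\psi_l^i\}$, which is already determined. We claim that $o$ is also the proximal point of $h_l$ and that $o\notin\mathcal K_{l+1}$.

If $o\notin\mathcal K_l$, both functions equal $h_{l-1}$ near $o$, and the claim follows.

Suppose instead that $o\in\mathcal K_l$. There $h_{l-1}=\psi_{l-1}$, so $o$ is the proximal point of $\max\{\psi_{l-1},\psi_l^i\}$. For each $j>i$, reflection in $e_j^\perp$ preserves this function, the function $\max\{\psi_{l-1},\psi_l\}$, and the query point. By uniqueness, the proximal points of both functions are orthogonal to $e_{i+1},\dots,e_d$. The functions agree on that subspace, so their proximal points coincide. Since $h_l=\max\{\psi_{l-1},\psi_l\}$ near $o$, this is also the proximal point of $h_l$. Finally, $o-u_l\perp e_d$, so (D.1) gives $o\notin\mathcal K_{l+1}$.

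By Step 3, every answer remains correct when later levels are added.

**Step 5: the error.** Put $l=\lceil S/(d-1)\rceil\le1+40S/m$. Levels $0,\dots,l-1$ answer all queries, with dummy queries added if necessary. Choose the chain of level $l$ orthogonal to $Bx^{\rm out}-u_l$, and set $\tilde h=h_l$.

Since $\tilde h=\psi_l$ near $u_{l+1}$, we have $Bx^*=u_{l+1}$. By (D.1),

$$\sigma_1\|x^{\rm out}-x^*\|\ge\|Bx^{\rm out}-u_{l+1}\|\ge\delta_l/m\ge m^{-6-200S/m}.\qquad∎$$
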